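# The mean lower-level error of the barrier relaxation over all sign reversals of affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier relaxation of a bilevel program replaces the lower level by an equation that does not change when a lower-level inequality is reversed. One relaxed problem therefore serves many bilevel programs. With $l$ constraints and barrier parameter $\varepsilon$, the lower-level error of one of them can be close to $l\varepsilon$. We ask how large the error can be on average. Fix the upper-level variable, and suppose that the constraints are affine in the $n$ lower-level variables, with linearly independent active gradients everywhere. For every convex coercive objective, without a Tikhonov term, the mean error is at most $2n(10+4\ln n)\varepsilon$, whatever $l$ is. Averaged also over a long range of $\ln\varepsilon$, the coefficient of $\varepsilon$ is asymptotically at most the mean number of facets of the feasible sets, which is at most $2n$. This coefficient is sharp. For constraints in general position, similar bounds hold over the bounded feasible sets, for any convex objective and with an additional term for Tikhonov regularization. In that setting, under self-concordance and without regularization, a centred point can be carried from $\varepsilon_0$ to $\varepsilon$ in $O(\sqrt n\ln(2n\varepsilon_0/\varepsilon))$ Newton steps on average.

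**Keywords:** bilevel program; logarithmic barrier; hyperplane arrangement; average-case analysis

**MR Subject Classification:** 90C30; 90C51; 52C35

## §1 Introduction

In a bilevel program, some variables must solve a second optimization problem that is parametrized by the others. Such programs describe hierarchical decisions in pricing, network design and contract design (see [1]). We consider

$$
(\mathrm{BP})\qquad \min_{x,y}\ F(x,y)\quad \text{s.t.}\quad G(x,y)\le 0,\quad y\in S(x),
$$

where $S(x)$ is the solution set, and $v(x)$ the optimal value, of the convex problem

$$
(\mathrm P_x)\qquad \min_{y\in\mathbf R^n}\ f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0,\quad i=1,\dots,l .
$$

Problem (BP) is usually reduced to one level through the lower-level solution function [1], the value function [2], or the lower-level optimality conditions [3]. The first two reductions are nonsmooth in general, and the third has complementarity constraints. Barrier functions give smooth approximations [4–8]. In particular, Du, Xu and Duan [5] use the function

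$$
f^r_\varepsilon(x,y)=f(x,y)-\varepsilon\sum_{i=1}^l\ln|g_i(x,y)|+\frac{\varepsilon r}{2}\|y\|^2
$$

of Borges, Sagastizábal and Solodov [4], written here with $|g_i|$ in place of $-g_i$. They apply sequential quadratic programming to

$$
(\mathrm P^\varepsilon)\qquad \min\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad
\nabla_yf-\varepsilon\sum_{i=1}^l\frac{\nabla_yg_i}{g_i}+\varepsilon ry=0. \tag{1}
$$

The link with (BP) is the following estimate [4, Proposition 2; 5, Lemma 2.1]. A solution $y$ of the equation in (1) with $g(x,y)<0$ satisfies

$$
0\le f(x,y)-v(x)\le l\varepsilon+\frac{\varepsilon r}{2}\min_{z\in S(x)}\|z\|^2. \tag{2}
$$

The inequality $g<0$ is not among the constraints of (1); it enters [5, Theorem 2.2] as a separate hypothesis. In fact (1) is unchanged when any $g_i$ is replaced by $-g_i$. If the $g_i$ are affine in $y$, all these reversals preserve convexity. Then $(\mathrm P^\varepsilon)$ is the relaxation of $2^l$ bilevel programs at once, and each solution of its equation approximates the follower's response in one of them.

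The term $l\varepsilon$ in (2) can be almost attained by a single program, even when $n=1$. This suggests the question studied here.

*Can the error be of order $l\varepsilon$ for most of the programs that share the relaxation $(\mathrm P^\varepsilon)$? If not, what replaces $l$ on average?*

We show that, at a fixed $x$ where the constraints are nondegenerate, $l$ is replaced by the mean number $\bar\nu\le2n$ of facets of the feasible sets, up to a factor logarithmic in $n$. Let $f(x,\cdot)$ be convex and coercive, let $r=0$, and let $\bar\gamma(\varepsilon)$ be the mean error over the programs whose lower level is feasible. For all $\varepsilon>0$ and $\Lambda>1$, Theorem 3.1 gives

$$
\int_\varepsilon^{\Lambda\varepsilon}\frac{\bar\gamma(s)}{s}\,\frac{ds}{s}\le\bar\nu\,(\ln\Lambda+6+3\ln n),
\qquad \bar\gamma(\varepsilon)\le\bar\nu\,(10+4\ln n)\,\varepsilon .
$$

Theorem 3.2 shows that the coefficient of $\ln\Lambda$ is sharp. For constraints in general position, Theorem 3.3 treats bounded feasible sets, arbitrary convex $f$ and $r\ge0$. Theorem 3.4 adds self-concordance and bounds the mean number of Newton steps from a centred start.

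Averaging over the directions of the inequalities is the sign-invariant model, known from the simplex method [9]. Dedieu, Malajovich and Shub [10] used it to bound the mean total curvature of the central path of a linear program independently of $l$; see also [11]. For linear or quadratic $f$, the critical points in all cells together have a rich algebraic structure [12–14]. These works use degree bounds, residues or determinantal representations, which are not available for a general convex objective. We know of no earlier bound on the mean error that is independent of $l$.

In the worst case, the standard bound for logarithmic barrier path following has the factor $\sqrt l$ [15]. A factor $\sqrt n$ is obtained with the universal barrier [15] and, up to polylogarithmic factors, with the reweighted barrier of Lee and Sidford for linear programs [16]. Theorem 3.4 obtains $\sqrt n$ on average without changing the barrier.

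Our proof deletes one constraint and averages over the choice of that constraint. This device comes from the proof of the zone theorem by Edelsbrunner, Seidel and Sharir [17]. We combine it with a leave-one-out estimate for the barrier. The easy half of that estimate is the argument behind the monotonicity of sample average approximations [18].

§2 describes the solutions of the relaxed equation and proves four lemmas. §3 contains the main results. §4 gives examples, and §5 concludes.

## §2 Preliminaries and the solutions of the relaxed problem

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $[t]_+=\max\{t,0\}$. Put

$$
\omega(t)=t-\ln(1+t)\quad(t>-1),\qquad
\omega_*(\lambda)=\sup_{t\ge0}\{\lambda t-\omega(t)\}=-\lambda-\ln(1-\lambda)\quad(0\le\lambda<1).
$$

From now on $x$ is fixed and omitted. The data may depend on $x$ in any way.

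**Assumption 2.1** The function $f:\mathbf R^n\to\mathbf R$ is convex, and $g_i(y)=a_i^\top y-b_i$, where the vectors $a_i$ are nonzero and span $\mathbf R^n$.

**Assumption 2.2** For every $y\in\mathbf R^n$, the vectors $a_i$ with $g_i(y)=0$ are linearly independent.

For given $a_i$, Assumption 2.2 holds for all $b$ outside finitely many hyperplanes. The constraints are *in general position* if, in addition, $l>n$ and any $n$ of the $a_i$ are linearly independent. We call $f$ *coercive* if $f(y)\to\infty$ as $\|y\|\to\infty$. A convex coercive function grows at least linearly.

A *cell* is a nonempty set of the form

$$
C=\{y:\sigma_ig_i(y)<0,\ i=1,\dots,l\},\qquad\sigma\in\{-1,1\}^l .
$$

Its closure $\bar C$ is the lower-level feasible set of the program with constraints $\sigma_ig_i\le0$. By Assumption 2.2, every feasible sign pattern gives a cell. Let $v_C=\inf_Cf$, and let $S_C$ be the set of minimizers of $f$ on $\bar C$.

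The function $f^r_\varepsilon$ is strictly convex on each cell and tends to $+\infty$ at its boundary. If $C$ is bounded or $f$ is coercive, it has a unique minimizer $y_C^{\varepsilon,r}$ in $C$. For differentiable $f$, this is the only solution in $C$ of the equation in (1). Its error is

$$
\gamma^r_C(\varepsilon)=f(y_C^{\varepsilon,r})-v_C,\qquad \gamma_C=\gamma_C^0 .
$$

For $y=y_C^{\varepsilon,0}$ and $z\in C$, optimality gives $f(y)-f(z)\le\varepsilon\sum_i(1-g_i(z)/g_i(y))$. Hence $0\le\gamma_C(\varepsilon)\le l\varepsilon$, also for nonsmooth $f$.

For $\beta>0$ define

$$
W_C^r(\beta)=\min_{y\in C}\Big\{\beta(f(y)-v_C)-\sum_i\ln|g_i(y)|+\frac r2\|y\|^2\Big\}.
$$

This function is concave and nondecreasing, and $\gamma_C^r(1/\beta)$ is a supergradient at $\beta$. Therefore $\gamma^r_C$ is nondecreasing, and

$$
W_C^r\Big(\frac1\varepsilon\Big)-W_C^r\Big(\frac1{\Lambda\varepsilon}\Big)=\int_\varepsilon^{\Lambda\varepsilon}\gamma_C^r(s)\frac{ds}{s^2}\qquad(\Lambda>1). \tag{3}
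$$

The induction requires a slightly larger class of constraint systems.

**Definition 2.1** A *simple system* $\mathcal A$ consists of a nonempty affine subspace $L\subseteq\mathbf R^n$ and affine functions $g_1,\dots,g_m$ on $L$ with the following property: at each point of $L$, the functions that vanish there have linearly independent linear parts on $L$. Nonzero constant functions are allowed.

Cells of $\mathcal A$ are defined as above, inside $L$. We use the following notation.

- $N(\mathcal A)$ is the number of cells.
- $\nu(\mathcal A)$ is the sum over all cells of the number of facets of their closures.
- $\mathcal I(\mathcal A)$ is the family of index sets whose linear parts are independent, including the empty set. The largest size of such a set is the *rank* of $\mathcal A$.
- $\mathcal A-i$ is obtained by deleting $g_i$.
- $\mathcal A/i$ is the restriction of $\mathcal A-i$ to $H_i=\{y\in L:g_i(y)=0\}$.

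Both $\mathcal A-i$ and $\mathcal A/i$ are simple systems, except that $H_i$ is empty when $g_i$ is constant. In that case we agree that $\mathcal A/i$ has no cells and no independent sets. In all cases,

$$
\mathcal I(\mathcal A-i)=\{I\in\mathcal I(\mathcal A):i\notin I\},\qquad
\mathcal I(\mathcal A/i)=\{I\setminus\{i\}:i\in I\in\mathcal I(\mathcal A)\}. \tag{4}
$$

The next lemma collects standard counting facts (cf. [19]).

**Lemma 2.1** A simple system of rank $k$ satisfies

$$
N=|\mathcal I|,\qquad \nu=2\sum_{I\in\mathcal I}|I|,\qquad kN\le\nu\le2kN .
$$

**Proof** A cell $D$ of $\mathcal A-i$ either misses $H_i$ and is a cell of $\mathcal A$, or is cut into two cells of $\mathcal A$. The nonempty sets $D\cap H_i$ are exactly the cells of $\mathcal A/i$. Thus $N(\mathcal A)=N(\mathcal A-i)+N(\mathcal A/i)$, and $N=|\mathcal I|$ follows from (4) by induction.

The facets lying in $H_i$ are the closures of the cells of $\mathcal A/i$, and each belongs to two cells. Hence $\nu=2\sum_iN(\mathcal A/i)=2\sum_I|I|\le2kN$. Finally, the lineality space of a closed cell has codimension $k$ in $L$, so the cell has at least $k$ facets. ∎

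In the rest of this section $f$ is convex and coercive. For a simple system put $\phi_{\mathcal A}=-\sum_j\ln|g_j|$ and

$$
U(\mathcal A,\beta)=\sum_{C}\Big[\inf_C(\beta f+\phi_{\mathcal A})-\beta\inf_Cf\Big],\qquad\beta>0,
$$

where $C$ runs over the cells of $\mathcal A$. By coercivity both infima are finite and the first is attained. For the original system, $U=\sum_CW^0_C$.

**Lemma 2.2** For every index $i$ and every $\beta>0$,

$$
\sum_{C\text{ cell of }\mathcal A}\Big[\inf_C(\beta f+\phi_{\mathcal A-i})-\beta\inf_Cf\Big]=U(\mathcal A-i,\beta)+U(\mathcal A/i,\beta).
$$

**Proof** Let $H_i$ cut a cell $D$ of $\mathcal A-i$ into $D^+$ and $D^-$, and put $D^0=D\cap H_i$. Let $\Psi$ be convex, finite and bounded below on $D$.

By continuity, $\inf_{D^\pm}\Psi\le\inf_{D^0}\Psi$. So the smaller of the two numbers $\inf_{D^\pm}\Psi$ equals $\inf_D\Psi$. Every segment from $D^+$ to $D^-$ meets $D^0$, so by convexity the larger equals $\inf_{D^0}\Psi$. Therefore

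$$
\inf_{D^+}\Psi+\inf_{D^-}\Psi=\inf_D\Psi+\inf_{D^0}\Psi .
$$

Apply this to $\Psi=\beta f+\phi_{\mathcal A-i}$ and to $\Psi=f$, and sum over $D$. Cells that are not cut contribute equally to both sides. ∎

The next lemma bounds the total effect of leaving out one barrier term at a time. The bound depends only on the rank.

**Lemma 2.3** Let $\mathcal A$ be a simple system of rank $k$ with $m\ge2$ functions. Let $\beta>0$ and $\beta'=\frac{m-1}{m}\beta$. Then every cell $C$ satisfies

$$
0\le(m-1)\min_C(\beta f+\phi_{\mathcal A})-\sum_{i=1}^m\inf_C(\beta'f+\phi_{\mathcal A-i})\le3k .
$$

**Proof** Write $\Phi=\beta f+\phi_{\mathcal A}$ and $\Phi_i=\beta'f+\phi_{\mathcal A-i}$, so that $\sum_i\Phi_i=(m-1)\Phi$. Let $y$ minimize $\Phi$ on $C$. The quantity to be estimated is $\sum_iJ_i$, where

$$
J_i=\Phi_i(y)-\inf_C\Phi_i\ge0 .
$$

This proves the left inequality.

For $z\in C$ put $u_j=g_j(z)/g_j(y)-1>-1$. As $z$ varies, the vector $u$ stays in a fixed $k$-dimensional subspace of $\mathbf R^m$. Let $P$ be the orthogonal projector onto that subspace. The optimality of $y$ gives $\beta(f(z)-f(y))\ge\sum_ju_j$. With $q=(m-1)/m$, it follows that

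$$
\Phi_i(y)-\Phi_i(z)\le-q\sum_ju_j+\sum_{j\ne i}\ln(1+u_j)
=\Big(\frac{\mathbf 1}{m}-e_i\Big)^{\!\top}u-\sum_{j\ne i}\omega(u_j). \tag{5}
$$

We have $-qu_i\le q$, and $\ln(1+t)-qt\le-\ln q-1/m$ for all $t>-1$. The middle expression in (5) therefore gives

$$
J_i\le-(m-1)\ln q\le1. \tag{6}
$$

Now set $\tau_i=\|Pe_i\|^2$ and $\tau_i'=\|P(e_i-\mathbf 1/m)\|^2$. Then

$$
\sum_i\tau_i=k,\qquad\sum_i\tau_i'=k-\frac{\|P\mathbf 1\|^2}{m}\le k .
$$

It suffices to prove $J_i\le\tau_i+2\tau_i'$. By (6), we may assume $\tau_i+2\tau_i'<1$. Then $\lambda=\sqrt{\tau_i'/(1-\tau_i)}$ satisfies $2\lambda^2<1$.

Let $t=(\sum_{j\ne i}u_j^2)^{1/2}$. Since $u=Pu$, we have $u_i^2\le\tau_i\|u\|^2$, and so $(1-\tau_i)\|u\|^2\le t^2$. Consequently

$$
(\mathbf 1/m-e_i)^\top u\le\sqrt{\tau_i'}\,\|u\|\le\lambda t .
$$

The function $\omega(s)/s^2=\int_0^1\xi(1+\xi s)^{-1}d\xi$ is decreasing on $(-1,\infty)$, and $u_j\le t$ for $j\ne i$. Hence $\sum_{j\ne i}\omega(u_j)\ge\omega(t)$. By (5) and $\lambda<3/4$,

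$$
J_i\le\omega_*(\lambda)\le\frac{\lambda^2}{2(1-\lambda)}\le2\lambda^2=2\tau_i'+2\lambda^2\tau_i\le2\tau_i'+\tau_i . \qquad ∎
$$

Repeated use of Lemma 2.3 in rank one would lose a factor $\ln l$. We treat that case directly.

**Lemma 2.4** Let $n=1$, and let the constraints have distinct zeros $b_1,\dots,b_m$. Then $\sum_C\gamma_C(\varepsilon)\le2m\varepsilon$ for every $\varepsilon>0$.

**Proof** Put $w(t)=\big((t-b_j)^{-1}\big)_{j=1}^m$ and $R(t)=\mathbf 1^\top w(t)$. Then

$$
R(t')-R(t)=(t-t')\,w(t)^\top w(t'). \tag{7}
$$

The minimizer $t_C=y_C^{\varepsilon,0}$ is continuous in $\varepsilon$, by uniqueness and convexity. It satisfies $\varepsilon R(t_C)\in\partial f(t_C)$. Let

$$
\hat w_C=\frac{w(t_C)}{\|w(t_C)\|},\qquad\alpha_C=\mathbf 1^\top\hat w_C .
$$

We first compare different cells at the same $\varepsilon$. The monotonicity of $\partial f$ and (7) give $\hat w_C^\top\hat w_D\le0$ for $C\ne D$. For $p=\sum_{\alpha_C>0}\alpha_C\hat w_C$ we obtain

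$$
\|p\|^2\le\sum_{\alpha_C>0}\alpha_C^2=\mathbf 1^\top p\le\sqrt m\,\|p\| .
$$

Thus $\sum_{\alpha_C>0}\alpha_C^2\le m$. The same argument applies to the negative $\alpha_C$, so

$$
\sum_C\alpha_C^2\le2m. \tag{8}
$$

We next compare two parameters $\varepsilon'<\varepsilon$ in one cell, with minimizers $t'$ and $t$. Here $w(t)^\top w(t')>0$. Monotonicity and (7) give

$$
0\le(\varepsilon R(t)-\varepsilon'R(t'))(t-t')=(\varepsilon-\varepsilon')R(t)(t-t')-\varepsilon'(t-t')^2\,w(t)^\top w(t').
$$

This bounds $|t-t'|$, and hence

$$
0\le\gamma_C(\varepsilon)-\gamma_C(\varepsilon')\le\varepsilon R(t)(t-t')\le(\varepsilon-\varepsilon')\,\frac{\varepsilon}{\varepsilon'}\,\frac{R(t)^2}{w(t)^\top w(t')}.
$$

So $\gamma_C$ is locally Lipschitz, and $\gamma_C'\le\alpha_C^2$ almost everywhere. Since $\gamma_C(0+)=0$, integrating (8) proves the lemma. ∎

## §3 The mean error and a path-following method

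Let $N$ and $\nu$ refer to the system $g_1,\dots,g_l$ on $\mathbf R^n$, and put

$$
\bar\gamma(\varepsilon)=\frac1N\sum_C\gamma_C(\varepsilon),\qquad\bar\nu=\frac\nu N\le2n .
$$

Define $c_0=c_1=0$ and $c_j=3+3\sum_{p=1}^{j-1}1/p$ for $j\ge2$. This sequence is nondecreasing, and $c_n\le6+3\ln n$.

**Theorem 3.1** Let Assumptions 2.1–2.2 hold and let $f$ be coercive. For all $\varepsilon>0$ and $\Lambda>1$,

$$
\int_\varepsilon^{\Lambda\varepsilon}\bar\gamma(s)\frac{ds}{s^2}\le\bar\nu\,(\ln\Lambda+c_n), \tag{9}
$$

$$
\bar\gamma(\varepsilon)\le\bar\nu\,(10+4\ln n)\,\varepsilon . \tag{10}
$$

If $n=1$, then $\bar\gamma(\varepsilon)\le\bar\nu\varepsilon$.

**Proof** The last statement is Lemma 2.4. Fix $\Lambda>1$. For a simple system define

$$
\Delta(\mathcal A)=\sup_{\beta>0}\,[U(\mathcal A,\Lambda\beta)-U(\mathcal A,\beta)],\qquad
B(\mathcal A)=\sum_{I\in\mathcal I(\mathcal A)}h_{|I|},\qquad h_j=2j(\ln\Lambda+c_j).
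$$

We prove $\Delta(\mathcal A)\le B(\mathcal A)$ by induction on the number $m$ of functions. Let $k$ be the rank, and let $N_j$ be the number of independent sets of size $j$. There are three cases.

(a) *Rank $k=0$.* Then $U$ does not depend on $\beta$, and $\Delta=B=0$.

(b) *Rank $k=1$.* There is a nonconstant affine function $t$ on $L$ such that each of the $N_1$ nonconstant $g_j$ is a multiple of $t$ minus a constant. By simplicity, their zeros occur at distinct values of $t$. The function

$$
\hat f(s)=\min\{f(y):y\in L,\ t(y)=s\}
$$

is finite, convex and coercive on $\mathbf R$. Up to a constant independent of $\beta$, $U(\mathcal A,\beta)$ equals the corresponding sum for $\hat f$ on the line. By (3) and Lemma 2.4, $\Delta(\mathcal A)\le2N_1\ln\Lambda=B(\mathcal A)$.

(c) *Rank $k\ge2$.* Then $m\ge2$. Sum the inequality of Lemma 2.3 over all cells and apply Lemma 2.2. The terms $\inf_Cf$ cancel because $m\beta'=(m-1)\beta$. This gives

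$$
0\le(m-1)U(\mathcal A,\beta)-\sum_{i=1}^m\big[U(\mathcal A-i,\beta')+U(\mathcal A/i,\beta')\big]\le3kN(\mathcal A).
$$

Use the right inequality at $\Lambda\beta$ and the left inequality at $\beta$. The induction hypothesis and Lemma 2.1 yield

$$
(m-1)\Delta(\mathcal A)\le\sum_{i=1}^m\big[B(\mathcal A-i)+B(\mathcal A/i)\big]+3\nu(\mathcal A). \tag{11}
$$

By (4), an independent set of size $j\ge1$ contributes $(m-j)h_j+jh_{j-1}$ to the sum in (11). The empty set contributes nothing. Moreover,

$$
(m-1)h_j-(m-j)h_j-jh_{j-1}=2j(j-1)(c_j-c_{j-1})=
\begin{cases}0,&j=1,\\ 24,&j=2,\\ 6j,&j\ge3.\end{cases}
$$

Since $k\ge2$, every independent singleton lies in an independent pair, so $N_1\le2N_2$. Therefore

$$
(m-1)B(\mathcal A)-\sum_{i=1}^m\big[B(\mathcal A-i)+B(\mathcal A/i)\big]
=12N_2+6\sum_{j\ge2}jN_j\ge6\sum_{j\ge1}jN_j=3\nu(\mathcal A).
$$

Together with (11), this gives $\Delta(\mathcal A)\le B(\mathcal A)$ and completes the induction.

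For the original system, $B\le\nu(\ln\Lambda+c_n)$. Thus (9) follows from (3). Finally take $\Lambda=4$. Since $\bar\gamma$ is nondecreasing, the left side of (9) is at least $3\bar\gamma(\varepsilon)/(4\varepsilon)$. As $\frac43(\ln4+6)<10$, we obtain (10). ∎

**Remark** By Markov's inequality, the fraction of cells with error at least $\eta l\varepsilon$ is at most $2n(10+4\ln n)/(\eta l)$. For fixed $n$ and $\eta>0$, this tends to zero as $l\to\infty$, uniformly in $f$ and $\varepsilon$.

The following theorem shows that the mean number of facets is the correct coefficient.

**Theorem 3.2** For any constraints in general position and $f(y)=\delta\sqrt{1+\|y\|^2}$ with $\delta>0$,

$$
\liminf_{\varepsilon/\delta\to\infty}\frac{\bar\gamma(\varepsilon)}{\varepsilon}\ge\bar\nu .
$$

Hence the coefficient of $\ln\Lambda$ in (9) cannot be lowered, whatever additive constant is allowed.

**Proof** The ratio depends only on $\varepsilon/\delta$, so take $\delta=1$. By Schläfli's formula (see [20]), the hyperplanes $a_i^\top w=0$ divide $\mathbf R^n$ into $2\sum_{j=0}^{n-1}\binom{l-1}{j}$ open cones. The sign pattern of each cone is also that of a cell $C$.

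Substitute $y=\varepsilon w$. Up to an additive constant, $f^0_\varepsilon/\varepsilon$ becomes

$$
\sqrt{\varepsilon^{-2}+\|w\|^2}-\sum_i\ln|a_i^\top w-b_i/\varepsilon| .
$$

As $\varepsilon\to\infty$, these convex functions converge locally uniformly on the cone to $\|w\|-\sum_i\ln|a_i^\top w|$. The limit has a unique minimizer $w^*$ in the cone, and minimizing along its ray shows that $\|w^*\|=l$. By convexity, $y_C^{\varepsilon,0}/\varepsilon\to w^*$. Hence $\gamma_C(\varepsilon)/\varepsilon\to l$.

The other cells have nonnegative errors, and

$$
2l\sum_{j=0}^{n-1}\binom{l-1}{j}=2\sum_{j=1}^nj\binom lj=\nu . \tag{12}
$$

This proves the first claim. Letting $\Lambda\to\infty$ in (9) gives the second. ∎

In general position, $\bar\nu\to2n$ as $l\to\infty$. Thus $2n$ is the best coefficient of $\ln\Lambda$ that depends on $n$ alone.

The analysis in [5] assumes that the lower-level feasible set is bounded and has a Slater point. We now average only over the sign patterns with these properties, that is, over the bounded cells. In general position there are $\binom{l-1}{n}$ of them [19]. Let $\mathbb E$ denote the uniform mean over these cells, and put $D_C=\max_{y\in\bar C}\|y\|$. Coercivity is no longer needed.

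**Theorem 3.3** Let $f$ be convex, let the affine constraints be in general position, and let $r\ge0$. For all $\varepsilon>0$ and $\Lambda>1$,

$$
\mathbb E\Big[\gamma^r_C(\varepsilon)-\frac{\varepsilon r}2\min_{z\in S_C}\|z\|^2\Big]_+\le4n(10+4\ln n)\,\varepsilon, \tag{13}
$$

$$
\mathbb E\int_\varepsilon^{\Lambda\varepsilon}\gamma^r_C(s)\frac{ds}{s^2}\le4n(\ln\Lambda+c_n)+\frac r2\,\mathbb ED_C^2 . \tag{14}
$$

**Proof** First let $r=0$. If $l\le4n$, both claims follow from $\gamma_C(s)\le ls$. Suppose $l>4n$. For $1\le j\le n$,

$$
\binom{l-1}{j-1}\Big/\binom{l-1}{j}=\frac{j}{l-j}\le\frac{n}{l-n}.
$$

Summing a geometric series in (12) gives

$$
\nu\le\frac{2ln}{l-2n}\binom{l-1}{n}\le4n\binom{l-1}{n}.
$$

Add to $f$ the squared distance to a ball that contains all bounded cells. The new function is convex and coercive, and the errors in the bounded cells are unchanged. Apply Theorem 3.1, discard the nonnegative errors of the unbounded cells, and divide the total by $\binom{l-1}n$. This proves both claims for $r=0$.

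Now let $r>0$. Fix $\varepsilon$ and put $\tilde f=f+\frac{\varepsilon r}2\|\cdot\|^2$. Then $y_C^{\varepsilon,r}$ is the unregularized barrier point of $\tilde f$, and

$$
\gamma_C^r(\varepsilon)-\frac{\varepsilon r}2\min_{z\in S_C}\|z\|^2\le\tilde f(y_C^{\varepsilon,r})-\min_{\bar C}\tilde f .
$$

The right side is nonnegative, so the case $r=0$ applied to $\tilde f$ gives (13). For (14), combine (3) and the case $r=0$ with $W_C^0\le W_C^r\le W_C^0+\frac r2D_C^2$. ∎

Estimate (13) is the mean version of (2), with $l$ replaced by a function of $n$. It passes to the upper-level objective.

**Corollary 3.1** In Theorem 3.3, suppose also that $f$ is $\alpha$-strongly convex and that $F(x,\cdot)$ is Lipschitz with constant $M$. Write $S_C=\{z_C\}$. Then

$$
\mathbb E\,\big|F(x,y_C^{\varepsilon,r})-F(x,z_C)\big|\le M\sqrt{\frac\varepsilon\alpha\Big(8n(10+4\ln n)+r\,\mathbb E\|z_C\|^2\Big)} .
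$$

**Proof** Strong convexity gives $\frac\alpha2\|y_C^{\varepsilon,r}-z_C\|^2\le\gamma_C^r(\varepsilon)$. Apply (13) and the Cauchy–Schwarz inequality. ∎

We turn to the cost of solving the equation in (1), at fixed $x$, while $\varepsilon$ decreases geometrically. Let $0<\theta\le1$ and $\varepsilon_k=(1+\theta)^{-k}\varepsilon_0$ for $k\ge-1$. On a bounded cell $C$ put $\Phi_k=(f^r_{\varepsilon_k}-v_C)/\varepsilon_k$. The constant $v_C$ does not affect the derivatives. Let

$$
\lambda_k(y)=\big(\nabla\Phi_k(y)^\top\nabla^2\Phi_k(y)^{-1}\nabla\Phi_k(y)\big)^{1/2}
$$

be the Newton decrement. The method below is the classical one.

> **Algorithm 1** Barrier path following in a cell $C$
>
> **Input:** $\varepsilon_0$, $\theta$, an integer $K\ge1$, and $y\in C$ with $\lambda_0(y)\le\frac12$. Set $k=1$.
>
> 1. While $\lambda_k(y)>\frac12$, replace $y$ by $y-(1+\lambda_k(y))^{-1}\nabla^2\Phi_k(y)^{-1}\nabla\Phi_k(y)$.
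> 2. If $k=K$, stop. Otherwise increase $k$ by one and go to step 1.
>
> **Output:** $y$.

**Assumption 3.1** The function $f$ is $C^3$. For $k\ge0$, the function $\Phi_k$ is self-concordant on every bounded cell, that is, $|D^3\Phi_k[h,h,h]|\le2(D^2\Phi_k[h,h])^{3/2}$.

This holds for every $\varepsilon_0$ when $f$ is linear or convex quadratic. It also holds when $f$ is $C^3$ and $\alpha$-strongly convex, $\|D^3f\|\le M_3$, and $M_3^2\varepsilon_0\le4\alpha^3$.

**Theorem 3.4** Under the hypotheses of Theorem 3.3 and Assumption 3.1, and for any admissible starting points, the mean number of Newton steps of Algorithm 1 over the bounded cells is at most

$$
7K+33\,\theta\Big[4n\Big(\ln\frac{2\varepsilon_0}{\varepsilon_K}+c_n\Big)+\frac r2\,\mathbb ED_C^2\Big].
$$

For $\theta=1/\sqrt n$ this is $O\big(\sqrt n\ln(2n\varepsilon_0/\varepsilon_K)+r\,\mathbb ED_C^2/\sqrt n\big)$, with an absolute constant.

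**Proof** We use two facts about self-concordant functions [21, §4.1.5].

- A damped Newton step with decrement $\lambda$ stays in the domain and lowers the function by at least $\omega(\lambda)$.
- At a point with decrement $\lambda<1$, the function exceeds its minimum by at most $\omega_*(\lambda)$.

Note that $\omega(\frac12)>\frac1{11}$ and $\omega_*(\frac12)<\frac15$.

Fix $C$. Put $W_k=W_C^r(1/\varepsilon_k)=\min_C\Phi_k$ and $d_k=W_k-W_{k-1}\ge0$. The point $y$ with which stage $k+1$ begins satisfies $\Phi_k(y)\le W_k+\frac15$. Since

$$
\Phi_{k+1}=(2+\theta)\Phi_k-(1+\theta)\Phi_{k-1}
$$

and $\Phi_{k-1}(y)\ge W_{k-1}$, we get

$$
\Phi_{k+1}(y)-W_{k+1}\le\tfrac35+(1+\theta)d_k-d_{k+1}.
$$

Summing over $k=0,\dots,K-1$ shows that the number of steps is at most

$$
11\Big(\tfrac35K+d_0+\theta\sum_{k=0}^{K-1}d_k\Big).
$$

Let $T=W_C^r(1/\varepsilon_K)-W_C^r(1/(2\varepsilon_0))$. As $\varepsilon_{-1}\le2\varepsilon_0$, the monotonicity of $W_C^r$ gives $\sum_{k<K}d_k\le T$, and its concavity gives $d_0\le2\theta T$. The number of steps is therefore at most $7K+33\theta T$. Now apply (3) and (14). The last statement follows from $K\le\ln(\varepsilon_0/\varepsilon_K)/(\theta\ln2)$. ∎

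## §4 Examples

The examples show which restrictions are necessary. In all of them $n=1$ and $r=0$.

**Example 4.1 (one cell can have a large error).** Let $f(y)=y$, and let the constraints vanish at $1$ and at $0,-\delta,\dots,-(l-2)\delta$. As $\delta\to0$, the barrier point in $(0,1)$ tends to the solution in $(0,1)$ of

$$
\frac1\varepsilon=\frac{l-1}{y}-\frac1{1-y}.
$$

For small $\varepsilon$ its error is $(l-1)\varepsilon+O(\varepsilon^2)$. Each of the other $l-2$ bounded cells has error at most $\delta$. So (2) is almost attained in one cell, while the mean over the bounded cells tends to $\varepsilon+O(\varepsilon^2)$.

**Example 4.2 (Assumption 2.2 is needed).** Let $f(y)=y^2/2$ and $g_1=\dots=g_l=y$. The equation in (1) has the two solutions $\pm\sqrt{l\varepsilon}$. Both have error $l\varepsilon/2$.

**Example 4.3 (convexity on each cell is not enough).** Let $\varepsilon=1$ and $g_j(y)=y-4^j$ for $j=1,\dots,l$. Let $f$ be continuous, and linear on each interval $[4^j,4^{j+1}]$, $j<l$, with slope

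$$
s_j=\sum_{i=1}^l\frac1{2\cdot4^j-4^i}.
$$

The barrier point in the $j$-th bounded cell is $2\cdot4^j$. Its error is at least

$$
4^js_j\ge\frac j2-\sum_{p\ge1}\frac1{4^p-2}\ge\frac j2-\frac23 .
$$

The mean error over the bounded cells is thus at least $l/4-2/3$, although each cell carries a linear program. The theorems depend on the convexity of $f$ across the constraint hyperplanes.

The same computation applies to $f(x,y)=xy$ if one chooses $x=s_j$ in the $j$-th cell. So the upper-level variable cannot be allowed to vary freely from cell to cell.

## §5 Conclusion

The relaxed problem $(\mathrm P^\varepsilon)$ is shared by all bilevel programs that differ only in the directions of their lower-level inequalities. For nondegenerate affine constraints, a fixed upper-level variable and a convex coercive objective, the mean barrier error of these programs is bounded independently of the number of constraints. Over long ranges of $\ln\varepsilon$, the sharp coefficient is the mean number of facets. In general position the bounds extend to the bounded cells with Tikhonov regularization. Under self-concordance and for $r=0$, they give the ordinary logarithmic barrier a mean iteration factor $\sqrt n$ from a centred start.

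At a single value of $\varepsilon$, the upper and lower bounds still differ by a factor $O(\ln 2n)$. We have proved $\bar\gamma(\varepsilon)\le\bar\nu\varepsilon$ only for $n=1$, and we do not know whether it holds in every dimension.

## References

[1] Dempe S. Foundations of Bilevel Programming[M]. Dordrecht: Kluwer, 2002.

[2] Ye J J, Zhu D L. Optimality conditions for bilevel programming problems[J]. Optimization, 1995, 33(1): 9-27.

[3] Luo Z Q, Pang J S, Ralph D. Mathematical Programs with Equilibrium Constraints[M]. Cambridge: Cambridge University Press, 1996.

[4] Borges P, Sagastizábal C, Solodov M. A regularized smoothing method for fully parameterized convex problems with applications to convex and nonconvex two-stage stochastic programming[J]. Mathematical Programming, 2021, 189: 117-149.

[5] Du Mengqi, Xu Mengwei, Duan Qingsong. A relaxed sequence quadratic programming method for solving bilevel programming problems (in Chinese)[J]. 高校应用数学学报, 2024, 39(2): 182-198.

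[6] Xu M, Dai Y H, Liu X W, Wang B. Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings. arXiv:2408.09661, 2024.

[7] Jiang X, Li J, Hong M, Zhang S. A barrier function approach for bilevel optimization with coupled lower-level constraints: formulation, approximation and algorithms. arXiv:2410.10670, 2024.

[8] Hong T, Grigas P. A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476, 2026.

[9] Adler I, Megiddo N. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension[J]. Journal of the ACM, 1985, 32(4): 871-895.

[10] Dedieu J P, Malajovich G, Shub M. On the curvature of the central path of linear programming theory[J]. Foundations of Computational Mathematics, 2005, 5(2): 145-171.

[11] De Loera J A, Sturmfels B, Vinzant C. The central curve in linear programming[J]. Foundations of Computational Mathematics, 2012, 12(4): 509-540.

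[12] Aomoto K, Forrester P J. On a Jacobian identity associated with real hyperplane arrangements[J]. Compositio Mathematica, 2000, 121: 263-295.

[13] Kummer M, Vinzant C. The Chow form of a reciprocal linear space. arXiv:1610.04584, 2016.

[14] Martínez Á D, Ortega-Moreno O. Aomoto interpolation and Coxeter systems. arXiv:2607.24566, 2026.

[15] Nesterov Y, Nemirovskii A. Interior-Point Polynomial Algorithms in Convex Programming[M]. Philadelphia: SIAM, 1994.

[16] Lee Y T, Sidford A. Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow[C]. Proceedings of FOCS, 2014: 424-433.

[17] Edelsbrunner H, Seidel R, Sharir M. On the zone theorem for hyperplane arrangements[J]. SIAM Journal on Computing, 1993, 22(2): 418-429.

[18] Mak W K, Morton D P, Wood R K. Monte Carlo bounding techniques for determining solution quality in stochastic programs[J]. Operations Research Letters, 1999, 24: 47-56.

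[19] Zaslavsky T. Facing up to Arrangements: Face-Count Formulas for Partitions of Space by Hyperplanes[M]. Memoirs of the American Mathematical Society, No. 154, 1975.

[20] Cover T M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition[J]. IEEE Transactions on Electronic Computers, 1965, EC-14(3): 326-334.

[21] Nesterov Y. Introductory Lectures on Convex Optimization: A Basic Course[M]. Boston: Kluwer, 2004.
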